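# A Short Proof of the SLLN for a One-dimensional Class Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeVinney and Wierman proved a strong law of large numbers for the domination number of the class cover catch digraph on two independent uniform samples from an interval, when the ratio of the sample sizes tends to a positive finite constant. This note gives a short, self-contained proof. The limit of the mean comes from a symmetry argument and one exponential integral. Complete convergence follows because moving one sample point changes the domination number by a bounded amount. Neither a Poisson representation nor the exact distribution of the domination number is needed.

**Keywords** - class cover problem, catch digraphs, domination, bounded differences, complete convergence, strong law of large numbers

## 1 Introduction

Let $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_n\}$ be points of a metric space, called *targets* and *non-targets*. The *covering ball* of a target $x$ is the open ball centered at $x$ whose radius is the distance from $x$ to $Y$. The *class cover problem* (CCP) asks how few covering balls suffice to cover $X$. Drawing an arc from each target to the targets in its ball produces the *class cover catch digraph*, and the answer to the CCP is the domination number of this digraph.

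The problem comes from pattern classification, where a small cover serves as a compact description of a class. A version with equal radii is due to Cannon and Cowen [CC00]. For uniform data on an interval, Priebe, DeVinney and Marchette [PDM01] determined the exact distribution of the domination number, and DeVinney and Wierman [DW02] then obtained the strong law. Later work treats non-uniform data [Cey08, WX08], a central limit theorem [XW09], and higher dimensions [CWX21].

The closest earlier work is [DW02], whose proof of the strong law is the simplest known to us. It takes from [PDM01] the distribution of the number of balls needed between two consecutive non-targets, given the number of targets there. It then passes to two Poisson processes, proves a strong law for them by fourth moments, and restores the correct sample size by adding or deleting points, with a Chernoff bound to control the error. The proof below replaces all of these steps, including the distribution from [PDM01], by a direct computation of the mean and one concentration bound.

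Several ingredients are borrowed, and each is proved where it is used. The geometry in Section 2, and the idea of integrating over the two extreme targets of a gap, come from [PDM01]; see also [Cey08, Section 4]. Equation (3) is the classical expected number of runs [WW40]. Section 5.3 is the bounded differences method of Hoeffding, Azuma and McDiarmid [Hoe63, Azu67, McD89]. The contribution here is to combine these with the direct count of Section 5.2.

## 2 One Dimensional CCP

From now on the space is $\mathbb R$. A *gap* is a connected component of $\mathbb R\setminus Y$. A covering ball lies in the gap of its center and depends only on that center and that gap. Writing $\alpha(G)$ for the least number of balls that cover the targets in a gap $G$, the domination number is therefore

$$\Gamma_{m,n}=\sum_G\alpha(G). \tag{1}$$

We take (1) as the definition for every configuration with $Y\neq\emptyset$. A target that coincides with a non-target is thus ignored, a case which has probability zero for uniform samples.

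**Lemma 1.** *(i) Every gap has $\alpha(G)\le2$, and the unbounded gaps have $\alpha(G)\le1$.*

*(ii) Suppose a bounded gap $G=(y,y')$ has leftmost target $p$ and rightmost target $q$. Put*

$$\ell=p-y,\qquad c=q-p,\qquad r=y'-q,\qquad I=\Big(\frac{y+q}2,\ \frac{p+y'}2\Big).$$

*Then $\alpha(G)=2$ if and only if $I$ contains no target. The interval $I$ has length $(\ell+r)/2$. It misses both $p$ and $q$ if and only if $\ell,r\le c$, and in that case $I\subset(p,q)$.*

**Proof:** In an unbounded gap, the ball of the target farthest from $Y$ covers all the others. In a bounded gap, the ball centered at $x$ is $G\cap(2x-y',\,2x-y)$. If $x$ is at or to the left of the midpoint, this contains $(y,x]$. So the rightmost target of the left half covers all targets of that half, and symmetrically for the right half. This proves (i).

The ball centered at $x$ covers all targets of $G$ exactly when $2x-y'<p$ and $q<2x-y$, that is, when $x\in I$. The remaining claims follow on writing the endpoints of $I$ as $p+(c-\ell)/2$ and $q-(c-r)/2$, and noting that the first is less than $q$ and the second is greater than $p$. □

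Call a gap *occupied* if it contains a target, and *double* if $\alpha(G)=2$. If there are $K$ occupied gaps and $D$ double gaps, then Lemma 1(i) gives

$$\Gamma_{m,n}=K+D. \tag{2}$$

## 3 Main Result

**Theorem 1.** *Let $a\in(0,\infty)$, and let $m=m(n)$ satisfy $m/n\to a$. For each $n$, let the $m$ targets and $n$ non-targets be independent and uniform on $[0,1]$. Then*

$$\lim_{n\to\infty}\frac{\Gamma_{m,n}}{n}=g(a):=\frac{a(13a+12)}{3(a+1)(3a+4)}\qquad a.s.$$

*More precisely, for every $\epsilon>0$ and all sufficiently large $n$,*

$$P\left[\left|\frac{\Gamma_{m,n}}n-g(a)\right|\ge\epsilon\right]\le2\exp\left(-\frac{\epsilon^2n}{512(a+2)}\right).$$

The choice $m=\lfloor an\rfloor$ gives the theorem of [DW02]. The bound is summable, so the convergence is complete, as it is there. In particular, it does not matter how the samples for different $n$ are related.

## 4 Sketch of Proof

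The two terms of (2) correspond to the two terms of

$$g(a)=\frac a{a+1}+\frac{4a^2}{3(a+1)(3a+4)}.$$

The mean of $K$ follows from the symmetry of the pooled sample. A double gap is specified by four points and the requirement that certain intervals be empty, so the mean of $D$ is an explicit integral. Finally, $\Gamma_{m,n}$ stays close to its mean because no single point has much influence on it. The dependence between different gaps never has to be examined, and all values of $a$ are treated at once.

## 5 Proof

Throughout, $n$ is large enough that $m,n\ge2$.

### 5.1 Expected Number of Occupied Gaps

The variable $K$ counts the targets that are leftmost in their gaps. Given the order of the other $m+n-1$ points, a specified target is equally likely to take any of $m+n$ places in that order. It is leftmost in its gap for $n+1$ of them: the first place, and the place immediately after each non-target. Hence

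$$E[K]=\frac{m(n+1)}{m+n},\qquad\text{so}\qquad\frac{E[K]}n\to\frac a{a+1}. \tag{3}$$

### 5.2 Expected Number of Double Gaps

We count each double gap by its endpoints and extreme targets, $y<p<q<y'$. There are $n(n-1)m(m-1)$ ways to assign sample points to these four roles. Fix one assignment and condition on the four values. By Lemma 1(ii), they arise from a double gap exactly when

- $(\ell,c,r)$ lies in the cone $C=\{0<\ell\le c,\ 0<r\le c\}$;
- the other $n-2$ non-targets avoid $(y,y')$, which has length $s=\ell+c+r$;
- the other $m-2$ targets avoid the disjoint intervals $(y,p)$, $I$ and $(q,y')$, which have total length $h=\frac32(\ell+r)\le s$.

The change of variables from $(y,p,q,y')$ to $(y,\ell,c,r)$ has unit Jacobian, and integrating over $0<y<1-s$ gives a further factor $1-s$. Thus

$$E[D]=n(n-1)m(m-1)\int_{C\cap\{s<1\}}(1-s)^{n-1}(1-h)^{m-2}\,d\ell\,dc\,dr. \tag{4}$$

Rescaling the three variables by $n$,

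$$\frac{E[D]}n=\frac{(n-1)m(m-1)}{n^3}\int_{C\cap\{s<n\}}\Big(1-\frac sn\Big)^{n-1}\Big(1-\frac hn\Big)^{m-2}d\ell\,dc\,dr.$$

The integrand is at most $e^{-s/2}$ and tends to $e^{-s-ah}$, so dominated convergence applies. By symmetry we may integrate over $\ell\le r$ and double the result. There we substitute $(\ell,r,c)=(u,\ u+v,\ u+v+w)$ with $u,v,w\ge0$, which has unit Jacobian and gives $s=3u+2v+w$ and $h=3u+\frac32v$. Therefore

$$\frac{E[D]}n\to2a^2\int_{[0,\infty)^3}e^{-(3+3a)u-(2+\frac32a)v-w}\,du\,dv\,dw=\frac{4a^2}{3(a+1)(3a+4)}. \tag{5}$$

Together, (2), (3) and (5) show that $E[\Gamma_{m,n}]/n\to g(a)$.

### 5.3 The Effect of Moving a Point

**Lemma 2.** *If the $N=m+n$ points are independent and $n\ge2$, then for every $t>0$,*

$$P\big[\,|\Gamma_{m,n}-E[\Gamma_{m,n}]|\ge t\,\big]\le2e^{-t^2/(128N)}.$$

**Proof:** Write $\Gamma=\Gamma_{m,n}$. Deleting a target alters at most one term of (1), and deleting a non-target at most replaces two terms by one. All terms lie in $[0,2]$, so a deletion changes $\Gamma$ by at most $4$. Moving a point is a deletion followed by an insertion, so it changes $\Gamma$ by at most $8$.

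Let $\mathcal F_i$ be generated by the first $i$ of the $N$ points, and let $\Delta_i=E[\Gamma\mid\mathcal F_i]-E[\Gamma\mid\mathcal F_{i-1}]$. By independence, $\Delta_i$ is an average of changes in $\Gamma$ caused by moving the $i$th point, so $|\Delta_i|\le8$. For real $\theta$, convexity gives $e^{\theta\Delta_i}\le\cosh8\theta+(\Delta_i/8)\sinh8\theta$. Since $E[\Delta_i\mid\mathcal F_{i-1}]=0$,

$$E[e^{\theta\Delta_i}\mid\mathcal F_{i-1}]\le\cosh8\theta\le e^{32\theta^2}.$$

The $\Delta_i$ sum to $\Gamma-E[\Gamma]$, so successive conditioning yields $E[e^{\theta(\Gamma-E[\Gamma])}]\le e^{32N\theta^2}$. Now apply Markov's inequality with $\theta=\pm t/(64N)$. □

### 5.4 Complete Convergence of $\Gamma_{m,n}/n$

Fix $\epsilon>0$. For large $n$ we have $|E[\Gamma_{m,n}]/n-g(a)|\le\epsilon/2$ and $N\le(a+2)n$. Lemma 2 with $t=\epsilon n/2$ then gives the bound in Theorem 1. Almost sure convergence follows from the Borel–Cantelli lemma. □

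## 6 Discussion

The proof shows where the two parts of the limit come from. The term $a/(a+1)$ counts runs of targets and depends only on the order of the pooled sample. The shape of the covering balls enters only through the second term, by way of the length $(\ell+r)/2$ of the interval $I$.

Uniformity is used only to compute the mean. Lemma 2 holds for independent points on the line with arbitrary distributions, with $\Gamma_{m,n}$ defined by (1). For any such model with $m=O(n)$, it follows that $(\Gamma_{m,n}-E[\Gamma_{m,n}])/n\to0$ completely, so a strong law is equivalent to convergence of $E[\Gamma_{m,n}]/n$. The bound on the influence of one point relies on the decomposition into gaps, and we make no claim in higher dimensions.
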